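# Volume-Preserving Gauge Maps: Every Convex Body Is a Ball up to Polynomial Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained generative model can be built by mapping the feasible set to the unit ball and generating there. The gauge map does this with controlled distortion of distances, but it distorts volume exponentially in the dimension $n$. We prove that distances and volume can be controlled together. Every convex body with ratio of radii $\kappa$ is the image of the ball under a homeomorphism that has constant Jacobian and bi-Lipschitz distortion $O(\min\{n\kappa^8,\ n^{10}\kappa\})$. No smoothness is assumed, and the earlier general bounds we know of are exponential in $n$. For bounded $\kappa$ the forward Lipschitz constant grows like $\sqrt n$, which is optimal. The map is obtained by flow matching on directions and can be approximated in randomized polynomial time. The result extends to geodesically convex sets on the sphere, and to log-concave densities up to a sharp threshold. For star-convex sets, an exponential loss is unavoidable.

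## 1 Introduction

Generated samples often have to obey hard constraints, such as joint limits, capacity bounds or positive semidefiniteness. Reflected models enforce these directly (Xie et al., 2024). They start from a prior on the feasible set $\mathcal C$, typically the uniform one, which is expensive to sample. Gauge Flow Matching (GFM; Anonymous, 2025) works on the unit ball $\mathcal B$ instead and returns to $\mathcal C$ through a radial bi-Lipschitz map.

How nearly equivalent are the two problems? A generative problem involves both a metric and a reference measure, and the gauge map respects only the metric. It turns the uniform distribution on $\mathcal C$ into a latent density whose maximum and minimum differ by a factor $\kappa^n$. A full equivalence requires a bi-Lipschitz map that also sends the uniform measure to the uniform measure. Such maps exist, but to our knowledge no polynomial bound on their distortion was available for general convex bodies. Our contributions are as follows.

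▷ In Sec. 4, we construct a volume-preserving map of polynomial distortion for every convex body. We show that the dimension dependence of its forward constant is optimal.

▷ In Sec. 5, we show that the map preserves densities exactly and is computable in polynomial time. We also deduce that replacing the uniform prior on $\mathcal C$ by the one on $\mathcal B$ costs only a polynomial factor, for any data distribution.

▷ In Sec. 6, we extend the result to spherical convex sets and to log-concave densities, and prove that it fails for star-convex sets.

## 2 Related Work

Table 1 compares the known maps.

**Gauge maps:** The gauge map was used for feasibility by Tabas & Zhang (2022) and for generation by GFM. Its Lipschitz constants depend only on the inner and outer radii (Licht, 2024; Anonymous, 2025).

**Volume-preserving maps:** Dacorogna & Moser (1990) prescribe Jacobians on smooth domains. Fonseca & Parry (1992) construct volume-preserving bi-Lipschitz maps between balls and star-shaped Lipschitz domains, and Griepentrog et al. (2008) give an explicit map for the cube. Laugesen & Siudeja (2014) reduce the problem to prescribing a Jacobian on the sphere. We use the same reduction. These works do not give bounds polynomial in $n$.

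**Lipschitz transport:** Caffarelli (2000) showed that strongly log-concave measures are Lipschitz images of a Gaussian. Kim & Milman (2012) obtained such maps from the heat flow. Mikulincer & Shenfeld (2023) treated log-concave targets of bounded support, Brigati & Pedrotti (2024) treated log-Lipschitz perturbations, and Stéphanovitch (2026) treats flow matching. Our splitting of time into ranges, with a covariance bound on each, follows this line of work.

A map from Gaussian space onto a bounded set cannot have a Lipschitz inverse. The result closest to our needs is therefore that of Fathi et al. (2024) on the sphere, where an $L$-log-Lipschitz density is reached with constant $\exp O(1+L^2/n)$. The density relevant here can have $L$ of order $n\kappa$.

**Table 1:** Maps from the ball onto a convex body with inner radius 1 and bounded $\kappa$.

| Construction | Volume-preserving | Forward constant | Inverse constant |
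|---|---|---|---|
| Gauge map | ✗ | $O(1)$ | $O(1)$ |
| Fonseca–Parry; Laugesen–Siudeja | ✓ | finite | finite |
| Via Fathi et al. | ✓ | $e^{O(n)}$ | – |
| **This work** | ✓ | $O(\sqrt n)$, optimal | $O(\sqrt n)$ |

In summary, the earlier general constructions either give up volume or lack polynomial bounds. Our new ingredient is a scale-invariant interpolation whose derivative is governed exactly by the endpoint case of a variance inequality of Nguyen (2014).

## 3 Problem Statement

Throughout, $n\ge3$ and $\mathcal B\subset\mathbb R^n$ is the closed Euclidean unit ball, with boundary $\mathbb S$. Unless stated otherwise, $\mathcal C$ is a compact convex set with
$$r\mathcal B\subseteq\mathcal C\subseteq R\mathcal B,\qquad \kappa=R/r .$$
We write $\mathcal U(\cdot)$ for the uniform probability measure and $\mathrm L_F$ for the Lipschitz constant of $F$. The *distortion* of $F$ is $\mathrm L_F\mathrm L_{F^{-1}}$. The letter $c$ denotes positive absolute constants, which may change from line to line.

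The gauge $\gamma(x)=\inf\{\lambda>0:x\in\lambda\mathcal C\}$ is convex and $1/r$-Lipschitz, with $|x|/R\le\gamma(x)\le|x|/r$. The gauge map $\Phi(z)=|z|z/\gamma(z)$ sends $\mathcal B$ onto $\mathcal C$. By Proposition 4.1 of GFM,
$$\mathrm L_\Phi\le3\kappa R,\qquad \mathrm L_{\Phi^{-1}}\le2/r. \tag{1}$$

Call a map $\Psi:\mathcal B\to\mathcal C$ *volume-preserving* if $\Psi_\#\mathcal U(\mathcal B)=\mathcal U(\mathcal C)$. For a bi-Lipschitz homeomorphism, this means that $|\det D\Psi|$ is constant almost everywhere.

**Open issue:** The Jacobian of $\Phi$ in direction $\theta\in\mathbb S$ is $\gamma(\theta)^{-n}$, and its variation affects typical samples. Take the shifted ball $\mathcal C=e_1+2\mathcal B$, for which $\kappa=3$. As $n\to\infty$, the ratio $x_1/|x|$ concentrates at $1/\sqrt5$ under $\mathcal U(\mathcal C)$ and at $0$ under $\Phi_\#\mathcal U(\mathcal B)$. The two measures are asymptotically singular. Can such a mismatch always be removed at polynomial cost in distortion?

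## 4 Volume-Preserving Gauge Maps over Convex Sets

### 4.1 Main Result

**Theorem 4.1 (Polynomial distortion).** *There is a volume-preserving homeomorphism $\Psi:\mathcal B\to\mathcal C$ with*
$$\mathrm L_\Psi\le c\sqrt n\,\kappa^5R,\qquad \mathrm L_{\Psi^{-1}}\le c\sqrt n\,\kappa^2/r. \tag{2}$$
*There is also one with*
$$\mathrm L_\Psi\le c\,n^{13/2}R,\qquad \mathrm L_{\Psi^{-1}}\le c\,n^{7/2}/r. \tag{3}$$

John's theorem says that, after an affine change of coordinates, every convex body lies between two balls of polynomially related radii. Theorem 4.1 says that it is then polynomially equivalent to the ball as a metric measure space.

**Proposition 4.2 (Lower bounds).**

*(i) If $r$ is the inradius of $\mathcal C$ and $R=\max_{\mathcal C}|x|$, every homeomorphism $\Psi:\mathcal B\to\mathcal C$ has $\mathrm L_\Psi\ge R/2$ and $\mathrm L_{\Psi^{-1}}\ge1/r$.*

*(ii) For $R\ge2r$, every volume-preserving map onto the capsule $r\mathcal B+[-(R-r),R-r]e_1$ has $\mathrm L_\Psi\ge c\sqrt n\,R$.*

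Thus (3) is optimal for each individual body up to powers of $n$. The factor $\sqrt n$ in the forward bound of (2) cannot be improved. The forward constant is the one that multiplies the latent Wasserstein error during generation.

### 4.2 Flow Matching on Directions

Let $\sigma=\mathcal U(\mathbb S)$, and let $\nu\propto\gamma^{-n}\sigma$ be the law of the direction of a uniform point of $\mathcal C$. The gauge map already produces the correct law along each ray, so it remains to transport $\sigma$ to $\nu$.

**Definition 4.3 (Direction flow).** Put $V=\gamma^2/2$. Let $Y$ have density proportional to $e^{-V}$, and let $G$ be an independent standard Gaussian vector. For $t>0$ define
$$X_t=Y+\sqrt t\,G,\qquad \Theta_t=\frac{X_t}{|X_t|},\qquad u_t(\theta)=\mathbb E\big[\dot\Theta_t\mid\Theta_t=\theta\big]. \tag{4}$$
Let $T:\mathbb S\to\mathbb S$ be the flow of $u_t$ from $t=\infty$ back to $t=0$. The *volume-preserving gauge map* is
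$$\Psi(s\theta)=\frac{s\,T(\theta)}{\gamma(T(\theta))},\qquad s\in[0,1],\ \theta\in\mathbb S. \tag{5}$$

The conditional expectation in (4) is the usual flow-matching regression target (Lipman et al., 2022; Liu et al., 2022; Chen & Lipman, 2023). Here the noise is added in $\mathbb R^n$, where convexity is available, and only the direction is observed.

**Proposition 4.4 (Bi-Lipschitz property of the direction flow).** *The map $T$ is a well-defined homeomorphism with $T_\#\sigma=\nu$, and*
$$\mathrm L_T\le c\sqrt n\,\kappa^{4+8/n},\qquad \mathrm L_{T^{-1}}\le c\sqrt n\,\kappa^{2+6/n}.$$
*If $\nabla V$ is $\beta$-Lipschitz, the factor $\sqrt n$ in the second bound can be replaced by $\sqrt{1+\beta r^2}$.*

Appendices A and B contain the proofs for this section.

**Remark 1 (Why the bound is polynomial).** The derivative of $u_t$ is expressed through the covariance of a density $H^{-n-1}$ on $\mathbb R^n$, with $H$ convex. The exponent $n+1$ is exactly the endpoint of Nguyen's inequality. This gives stretching rates of order $1/t$ with no factor of $n$. Outside the range $r^2/n\le t\le nR^2$, the rates have bounded integral.

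**Remark 2 (Smooth bodies).** If $\kappa$ and $\beta r^2$ are bounded, the map (5) has distortion $O(\sqrt n)$. The capsule with $R=2r$ is a body of revolution with a fixed $C^{1,1}$ profile, so it belongs to this class. For such bodies the worst-case optimal distortion is therefore $\Theta(\sqrt n)$.

## 5 Performance Analysis

**Proposition 5.1 (Regularity of the transformed distribution).** *Let $\Psi$ be as in Theorem 4.1. If $p$ has density $f$ relative to $\mathcal U(\mathcal C)$, then $\Psi^{-1}_\#p$ has density $f\circ\Psi$ relative to $\mathcal U(\mathcal B)$. In particular, its upper and lower density bounds, and its KL divergence from the uniform prior, equal those of $p$.*

With the ordinary gauge map, these density bounds can change exponentially in $n$. The next result shows that a model using the ordinary gauge map nevertheless loses only a polynomial factor in Lipschitz constants.

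**Proposition 5.2 (Cost of the ball prior).**

*(i) If $p=F_\#\mathcal U(\mathcal C)$ for a Lipschitz map $F:\mathcal C\to\mathcal C$, then $\Phi^{-1}_\#p$ is the image of $\mathcal U(\mathcal B)$ under a map with Lipschitz constant at most $c\sqrt n\,\kappa^6\mathrm L_F$.*

*(ii) There is a velocity field $(v_s)_{0<s<1}$ on $\mathcal B$, tangent to all centered spheres, that transports $\mathcal U(\mathcal B)$ to $\Phi^{-1}_\#\mathcal U(\mathcal C)$ and is $L$-Lipschitz in space with*
$$L\le\log n+c\log(2\kappa).$$
*Suppose a learned $L$-Lipschitz field has mean squared error $\epsilon^2$ along this flow. Then reflected generation followed by $\Phi$ produces a law within $n(2\kappa)^cR\,\epsilon$ of $\mathcal U(\mathcal C)$ in $\mathcal W_2$.*

The Wasserstein bound of GFM contains the factor $e^{L}$. Part (ii) gives a probability path on which this factor is polynomial, although the latent density varies exponentially.

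**Proposition 5.3 (Evaluation complexity).** *Given $r$, $R$, $z\in\mathcal B$ and $\epsilon\in(0,1)$, a randomized algorithm using $\mathrm{poly}(n,\kappa,1/\epsilon)$ gauge evaluations and arithmetic operations returns a point of $\mathcal C$. With probability at least $0.9$, this point is within $\epsilon R$ of the point $\Psi(z)$ in (5).*

The proofs are in Appendix C.

## 6 Beyond Uniform Measures and Convex Sets

We now consider non-uniform targets and the two non-convex classes studied by GFM. The proofs are in Appendix D.

▷ **Log-concave** densities can be reached with polynomial distortion up to a sharp threshold.

**Proposition 6.1.** *Let $p\propto e^{-U}$ on $\mathcal C$, where $U$ is convex and $\mathrm L_U\le\lambda n/R$.*

*(i) If $\lambda\le1$, some homeomorphism $\mathcal B\to\mathcal C$ sends $\mathcal U(\mathcal B)$ to $p$ and satisfies (2), with the inverse bound multiplied by $\min\{n,(1-\lambda)^{-1}\}$.*

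*(ii) If $\lambda>1$, $\mathcal C=\mathcal B$ and $U=\lambda n|x|$, every homeomorphism of $\mathcal B$ sending $\mathcal U(\mathcal B)$ to $p$ has Lipschitz constant at least $e^{n(\lambda-1-\log\lambda)}$.*

▷ **Geodesic-convex** sets on the sphere behave like convex bodies.

**Proposition 6.2.** *Let $\mathcal C$ be a closed geodesically convex subset of the unit $n$-sphere, lying between concentric caps of radii $r\le R<\pi/2$. Some volume-preserving homeomorphism $\mathcal B\to\mathcal C$ satisfies (2), with the forward bound multiplied by $n$.*

▷ **Star-convex** sets can force an exponential loss.

**Proposition 6.3.** *The set $(e_1+2\mathcal B)\cup(-e_1+2\mathcal B)$ lies in $3\mathcal B$ and is star-convex about every point of $\mathcal B$. Every volume-preserving map from $\mathcal B$ onto it has Lipschitz constant at least $n^{-1/2}(4/3)^{(n-1)/2}$.*

The gauge map of this set has bounded distortion. Lipschitz estimates for the gauge map therefore miss an exponential gap between the convex and star-convex settings.

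## 7 Conclusion and Limitations

Every convex body can be identified with the ball exactly in normalized volume, with metric distortion within a polynomial factor of the best possible. Three limitations remain.

(i) We do not claim that the powers of $\kappa$ in (2) or of $n$ in (3) are optimal. For nonsmooth bodies with bounded $\kappa$, we locate the worst-case distortion only between $\sqrt n$ and $n$.

(ii) Evaluating $\Psi$ costs much more than evaluating $\Phi$. The field (4) could be learned once per constraint set, but we report no experiments.

(iii) Proposition 5.2(ii) concerns the path (4). It makes no claim about the straight-line path used in GFM.

## References

Anonymous. Gauge flow matching: Efficient constrained generative modeling over general convex set and beyond. Manuscript, 2025.

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88, 1988.

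S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv preprint, 2024.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

R. T. Q. Chen, Y. Lipman. Flow matching on general geometries. arXiv:2302.03660, 2023.

B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

M. Dyer, A. Frieze. Computing the volume of convex bodies: A case where randomness provably helps. *Proc. Sympos. Appl. Math.* 44, 1991.

M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.

M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE* 63, 2024.

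I. Fonseca, G. Parry. Equilibrium configurations of defective crystals. *Arch. Rational Mech. Anal.* 120, 1992.

J. A. Griepentrog, W. Höppner, H.-C. Kaiser, J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.* 28, 2008.

Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.

R. Laugesen, B. Siudeja. Sharp spectral bounds on starlike domains. *J. Spectr. Theory* 4, 2014.

M. W. Licht. On the geometry of star domains and the spectra of Hodge–Laplace operators. arXiv:2411.01655, 2024.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. arXiv:2210.02747, 2022.

X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*. Springer, 2023.

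V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *J. Funct. Anal.* 266, 2014.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

D. Tabas, B. Zhang. Computationally efficient safe reinforcement learning for power systems. *American Control Conference*, 2022.

T. Xie et al. Reflected flow matching. arXiv:2405.16577, 2024.

## A The Direction Field

### A.1 An Explicit Formula

Define
$$H(x,y)=V(y)+\frac{|x-y|^2}{2t},\qquad m_t(x)=\frac{\int y\,H(x,y)^{-n}\,dy}{\int H(x,y)^{-n}\,dy}\quad(x\ne0).$$
The function $H$ is 2-homogeneous in $(x,y)$. Its square root is convex, being the Euclidean norm of two nonnegative convex functions.

Locally uniformly in $t>0$ and $x\neq0$, $H$ is comparable to $1+|y|^2$, and all $(t,x)$-derivatives of $H^{-n}$ are $O((1+|y|)^{-2n})$. Hence $m_t(x)$ is smooth in $(t,x)$, whether or not $\gamma$ is smooth.

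**Lemma 1.** *With $P_\theta=I-\theta\theta^\top$,*
$$u_t(\theta)=-\frac1{2t}P_\theta\,m_t(\theta). \tag{6}$$
*For $s,t\in(0,\infty)$, the flow $T_{s\to t}$ of $u$ sends the law of $\Theta_s$ to the law of $\Theta_t$.*

*Proof.* The pair $(X_t,Y)$ has density proportional to $e^{-H}$. Substitute $X_t=\lambda\theta$ and $Y=\lambda y$. The density of $(\lambda,\theta,y)$ is then proportional to $\lambda^{2n-1}e^{-\lambda^2H(\theta,y)}$. Integrating in $\lambda$ shows that $(\Theta_t,Y/|X_t|)$ has density proportional to $H(\theta,y)^{-n}$.

Almost surely $Y$ and $G$ are linearly independent, so $X_t$ never vanishes. Since $\dot X_t=(X_t-Y)/(2t)$,
$$\dot\Theta_t=-\frac1{2t}P_{\Theta_t}\frac{Y}{|X_t|}.$$
This gives (6), and shows that $\mathbb E|\dot\Theta_t|$ is locally bounded in $t$. The laws of $\Theta_t$ therefore solve the continuity equation with velocity $u_t$. For a smooth field on a compact manifold, every solution is transported by the flow. □

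### A.2 Variance Estimates

Fix $t>0$ and $\theta\in\mathbb S$, and write $H=H(\theta,\cdot)$ and $m=m_t(\theta)$. Let $\pi$ be the probability measure proportional to $H^{-n-1}dy$. It has finite fourth moments because $n\ge3$. Put
$$h=\mathbb E_\pi H,\qquad a=\mathbb E_\pi y,\qquad S=\frac{n}{th}\operatorname{Cov}_\pi(y),\qquad \eta(t)=\min\Big\{1,\frac{\sqrt t}{r},\frac R{\sqrt t}\Big\}.$$

We use the following inequality of Nguyen (2014). Let $W>0$ be smooth on $\mathbb R^n$ with $\nabla^2W\succ0$, let $k\ge n+1$, and let $\mu\propto W^{-k}dy$ be a probability measure. Then, for locally Lipschitz $f\in L^2(\mu)$,
$$\operatorname{Var}_\mu f\le\frac1{k-1}\,\mathbb E_\mu\big[W\,\nabla f^\top(\nabla^2W)^{-1}\nabla f\big]. \tag{7}$$

We need the endpoint $k=n+1$. For reference, it follows by duality from the identity
$$\mathbb E_\mu(\mathcal Lg)^2=n\,\mathbb E_\mu\big[W\,\nabla g^\top\nabla^2W\,\nabla g\big]+\frac1{n-1}\mathbb E_\mu\big[W^2\big(n\|\nabla^2g\|_{\rm HS}^2-(\Delta g)^2\big)\big],$$
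where $\mathcal Lg=W\Delta g-n\nabla W\cdot\nabla g$ and $g\in C_c^\infty$. The last term is nonnegative.

**Lemma 2.** *For every Lipschitz function $f$,*
$$\operatorname{Var}_\pi f\le\frac{th}{n}\,\mathrm L_f^2,\qquad\text{and}\qquad \operatorname{Var}_\pi H\le\frac{2h^2}{n-2}.$$

*Proof.* First replace $\gamma$ by its convolution with an even, compactly supported mollifier. The result is smooth, convex and at least $\gamma$. We then have $\nabla^2H\succeq I/t$, and (7) gives the first bound.

Convexity of $\sqrt H$ gives $\nabla^2H\succeq\nabla H\nabla H^\top/(2H)$, so $\nabla H^\top(\nabla^2H)^{-1}\nabla H\le2H$. Applying (7) to $f=H$,
$$\operatorname{Var}_\pi H\le\frac2n\,\mathbb E_\pi H^2=\frac2n\big(\operatorname{Var}_\pi H+h^2\big).$$
This is the second bound. The mollifications converge uniformly to $\gamma$, and both bounds pass to the limit by dominated convergence. □

**Lemma 3.** *We have*
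$$0\preceq S\preceq\min\{1,\,2nR^2/t\}\,I,\qquad I-S\preceq\frac{\sqrt{2nt}}{r}\,I. \tag{8}$$
*If $\nabla V$ is $\beta$-Lipschitz, then also $I-S\preceq\beta tI$. For unit vectors $e,e'\perp\theta$,*
$$\big|e^\top(Dm_t(\theta)-S)e'\big|\le2\sqrt{\frac n{n-2}}\,\sqrt{e^\top Se}\;\eta(t). \tag{9}$$

*Proof.* The definition of $H$ and the bounds on $\gamma$ give
$$\mathbb E_\pi|y|^2\le2R^2h,\qquad \mathbb E_\pi|y-\theta|^2\le2th,\qquad \mathbb E_\pi|\nabla V|^2\le2h/r^2. \tag{10}$$
The first of these gives $S\preceq(2nR^2/t)I$. Lemma 2, applied to linear functions, gives $S\preceq I$.

For affine $f$, integration by parts gives $\mathbb E_\pi[f\nabla H]=\frac hn\nabla f$. Since $\nabla H=\nabla V+(y-\theta)/t$, the choices $f=1$ and $f=y_j-a_j$ yield
$$a-\theta=-t\,\mathbb E_\pi\nabla V,\qquad I-S=\frac nh\operatorname{Cov}_\pi(y,\nabla V). \tag{11}$$
By Cauchy–Schwarz, for every unit vector $e$,
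$$1-e^\top Se\le\frac nh\sqrt{\frac{th}n}\sqrt{\operatorname{Var}_\pi(\partial_eV)}.$$
The last variance is at most $2h/r^2$ by (10), which completes (8). If $\nabla V$ is $\beta$-Lipschitz, it is at most $\beta^2th/n$ by Lemma 2, which gives $I-S\preceq\beta tI$.

Differentiating $m_t$ under the integral gives
$$Dm_t(\theta)=\frac n{th}\,\mathbb E_\pi\big[(y-m)(y-\theta)^\top\big]=S+\frac n{th}(a-m)(a-\theta)^\top. \tag{12}$$
We bound the two factors of the rank-one term separately. Since $m=\mathbb E_\pi[Hy]/h$, we have $m-a=\operatorname{Cov}_\pi(y,H)/h$. Lemma 2 then gives
$$|e\cdot(m-a)|\le\sqrt{\frac{th}{n}\,e^\top Se}\;\sqrt{\frac2{n-2}}.$$
Since $e'\perp\theta$, equations (10) and (11) give
$$|e'\cdot(a-\theta)|\le\min\{|a-\theta|,|a|\}\le\min\Big\{\sqrt{2th},\ \frac{t\sqrt{2h}}r,\ R\sqrt{2h}\Big\}=\sqrt{2th}\;\eta(t).$$
Inserting both bounds in (12) proves (9). □

### A.3 Size of the Mean

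**Lemma 4.** *Put $b=m\cdot\theta$. Then*
$$0\le1-b\le\frac{2n-1}{n-1}\cdot\frac{t}{r^2+t},\qquad |m|\le\frac{3R}{\sqrt t},\qquad |P_\theta m|\le3\eta(t).$$
*Moreover, $|P_\theta y|^2$ has mean at most $10$ under the law proportional to $H^{-n}dy$.*

*Proof.* Let $\phi=\sqrt H$, and let $J_k=\int\phi^{-k}dy$ for $k>n$. Let $y_*$ minimize $\phi$, with value $\phi_*$. Then
$$\phi_*^2\le\min_y\Big(\frac{|y|^2}{2r^2}+\frac{|\theta-y|^2}{2t}\Big)=\frac1{2(r^2+t)}.$$
Integration by parts and convexity of $\phi$ give
$$nJ_k=k\int\phi^{-k-1}\,\nabla\phi\cdot(y-y_*)\,dy\ \ge\ k(J_k-\phi_*J_{k+1}).$$
Thus $J_k\le\frac k{k-n}\phi_*J_{k+1}$, and in particular
$$\frac{J_{2n-1}}{J_{2n}}\le\frac3{\sqrt{2(r^2+t)}},\qquad \frac{J_{2n-2}}{J_{2n}}\le\frac{2n-1}{(n-2)(r^2+t)}. \tag{13}$$

We have $|y|\le\sqrt2R\phi$ and $|y-\theta|\le\sqrt{2t}\,\phi$. By (13),
$$|m|\le\frac{3R}{\sqrt{r^2+t}},\qquad |m-\theta|\le\frac{3\sqrt t}{\sqrt{r^2+t}}.$$
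Both quantities bound $|P_\theta m|$, so $|P_\theta m|\le3\eta$. Likewise, the mean of $|P_\theta y|^2$ is at most $2tJ_{2n-2}/J_{2n}\le10$.

Finally, $x\mapsto\int H(x,y)^{1-n}dy$ is homogeneous of degree $2-n$. Euler's identity at $x=\theta$ reads
$$\frac{n-1}{t}(b-1)J_{2n}=(2-n)J_{2n-2}.$$
Together with (13), this gives the bounds on $1-b$. □

## B Proofs for Section 4

### B.1 Proof of Proposition 4.4

For tangent vectors $e,e'$ at $\theta$, differentiating (6) gives
$$2t\;e\cdot\nabla_{e'}u_t=b\,e\cdot e'-e^\top Dm_t(\theta)\,e'. \tag{14}$$
Take a unit vector $e'=e$. Put $q=2t\,e\cdot\nabla_eu_t$ and $\alpha=e^\top Se\in[0,1]$. By (9),
$$|q-(b-\alpha)|\le2d_n\sqrt\alpha\,\eta,\qquad d_n=\sqrt{\frac n{n-2}}\le1+\frac3n\le2.$$
Lemmas 3 and 4 now give $-q_-(t)\le q\le q_+(t)$, with $q_\pm$ as follows.

| Range | $q_+(t)$ | $q_-(t)$ |
|---|---|---|
| $t<r^2$ | $\min\{1,\sqrt{2nt}/r\}+4\eta$ | $7\eta$ |
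| $r^2\le t\le R^2$ | $2+6/n$ | $4+8/n$ |
| $t>R^2$ | $7\eta$ | $\min\{1,2nR^2/t\}+7\eta$ |

The first row uses $b-\alpha\le1-\alpha$ and $\alpha-b\le1-b\le3\eta$. The second uses $1-\alpha+2d_n\sqrt\alpha\le2d_n$ and $\alpha-b\le2+\frac1{n-1}$. The third uses $|b|\le3\eta$.

We integrate against $dt/(2t)$. The middle range has mass $\log\kappa$, and $\eta$ has integral $1$ over each outer range. Also,
$$\int_0^{r^2}\min\Big\{1,\frac{\sqrt{2nt}}r\Big\}\frac{dt}{2t}=1+\frac12\log(2n),\qquad \int_{R^2}^\infty\min\Big\{1,\frac{2nR^2}t\Big\}\frac{dt}{2t}=\frac12+\frac12\log(2n).$$

A tangent vector carried by the flow has logarithmic growth rate $q/(2t)$. Hence, for all $0<s<t<\infty$,
$$\mathrm L_{T_{s\to t}}\le c\sqrt n\,\kappa^{2+6/n},\qquad \mathrm L_{T_{t\to s}}\le c\sqrt n\,\kappa^{4+8/n}. \tag{15}$$
Passing between geodesic and Euclidean distance on $\mathbb S$ changes only $c$. If $\nabla V$ is $\beta$-Lipschitz, the first integrand can be replaced by $\min\{1,\beta t\}$, whose integral is at most $\frac12+\frac12\log(1+\beta r^2)$.

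By Lemma 4, $\sup|u_t|\le3\eta(t)/(2t)$, which is integrable on $(0,\infty)$. With (15), this shows that $T_{s\to t}$ and $T_{t\to s}$ converge uniformly as $s\to0$ and $t\to\infty$. Their limits $T^{-1}$ and $T$ are mutually inverse and satisfy (15).

Almost surely, $\Theta_s\to Y/|Y|$ and $\Theta_t\to G/|G|$. In polar coordinates, these limits have laws $\nu$ and $\sigma$. Lemma 1 therefore gives $T_\#\sigma=\nu$. □

### B.2 Proof of Theorem 4.1

For $X\sim\mathcal U(\mathcal C)$, the variable $\gamma(X)$ has density $ns^{n-1}$ on $[0,1]$ and is independent of $X/|X|\sim\nu$. The same holds for $\mathcal B$, with $\sigma$ in place of $\nu$. So the map (5) is volume-preserving.

Write $\Psi=\Phi\circ\widehat T$, where $\widehat T(s\theta)=sT(\theta)$. The identity
$$|s\theta-s'\theta'|^2=(s-s')^2+ss'|\theta-\theta'|^2$$
gives $\mathrm L_{\widehat T}\le\max\{1,\mathrm L_T\}$, and similarly for the inverse. If $\kappa\le n^2$, then $\kappa^{8/n}\le c$. In that case (1) and Proposition 4.4 give (2).

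For arbitrary $\mathcal C$, John's theorem gives $\mathcal C=x_0+A\mathcal C'$ with $A$ linear and $\mathcal B\subseteq\mathcal C'\subseteq n\mathcal B$. Comparing widths shows that $\|A\|\le R$ and $\|A^{-1}\|\le n/r$. The case just proved gives a map $\Psi'$ onto $\mathcal C'$ with forward constant $cn^{13/2}$ and inverse constant $cn^{5/2}$. Then $x_0+A\Psi'$ is volume-preserving and satisfies (3).

When $\kappa>n^2$, (3) implies (2). □

### B.3 Proof of Proposition 4.2

(i) Surjectivity gives $2\mathrm L_\Psi\ge\operatorname{diam}\mathcal C\ge R$. The point $\Psi(0)$ is within distance $r$ of some point of $\partial\mathcal C$. By invariance of domain, the preimage of that point lies on $\mathbb S$. Hence $\mathrm L_{\Psi^{-1}}\ge1/r$.

(ii) The Poincaré inequality on the ball gives $\operatorname{Var}_{\mathcal U(\mathcal B)}f\le c\,\mathrm L_f^2/n$. The first marginal of the capsule is even and has constant density on $[-(R-r),R-r]$. Its variance is therefore at least $(R-r)^2/3\ge R^2/12$. Take $f=e_1\cdot\Psi$. □

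## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

For bounded measurable $g$, volume preservation gives
$$\int(g\circ\Psi^{-1})\,f\,d\mathcal U(\mathcal C)=\int g\,(f\circ\Psi)\,d\mathcal U(\mathcal B).$$
This identifies the density. Moreover, $f\circ\Psi$ has the same distribution under $\mathcal U(\mathcal B)$ as $f$ has under $\mathcal U(\mathcal C)$. □

### C.2 Proof of Proposition 5.2

(i) Use the map $\Phi^{-1}\circ F\circ\Psi$, together with (1) and (2).

(ii) Extend $u_t$ to $\mathbb R^n$ by $\widehat u_t(z)=|z|u_t(z/|z|)$. Its Lipschitz constant is at most $\sup(\|\nabla u_t\|+2|u_t|)$. By (9) and (14),
$$2t\|\nabla u_t\|\le\max_e|b-e^\top Se|+4\eta\le\max\{q_+,q_-\}+8\eta,$$
where $e$ ranges over unit tangent vectors. With Lemma 4, this gives
$$2t\,\mathrm L_{\widehat u_t}\le\ell(t):=\max\{q_+(t),q_-(t)\}+14\eta(t). \tag{16}$$

The function $\ell$ is positive and bounded by an absolute constant. By B.1,
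$$L:=\int_0^\infty\ell(t)\frac{dt}{2t}\le\log n+c\log(2\kappa).$$
Change time to $s=L^{-1}\int_t^\infty\ell(t')\,dt'/(2t')$. The resulting field $v_s$ is $L$-Lipschitz and tangent to centered spheres. Its flow from $s=0$ to $s=1$ is $\widehat T$, which sends $\mathcal U(\mathcal B)$ to $\Phi^{-1}_\#\mathcal U(\mathcal C)$.

Start the exact trajectory $z_s$ and the reflected trajectory $\tilde z_s$ of a learned field $\tilde v$ at the same uniform point. Reflection acts along the inward normal of a convex set containing $z_s$, so it cannot increase their distance. Thus
$$\frac d{ds}|\tilde z_s-z_s|\le L|\tilde z_s-z_s|+|\tilde v_s(z_s)-v_s(z_s)|.$$
Grönwall's inequality bounds the final $L^2$ distance by $e^L\epsilon$. Applying $\Phi$ and (1) finishes the proof. □

### C.3 Proof of Proposition 5.3

Scale so that $r=1$. It suffices to approximate $T(\theta)$, because inserting any unit vector for $T(\theta)$ in (5) gives a feasible point, and (1) controls the error.

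*Truncation.* Restrict the flow to $t\in[\delta^2,R^2/\delta^2]$. By (15) and Lemma 4, the error is at most $\delta\cdot\mathrm{poly}(n,\kappa)$. In the time variable $\tau=-\frac12\log t$, the interval has length $\log(\kappa/\delta^2)$ and the field is $-2t\,\widehat u_t$. By (16), this field is $c$-Lipschitz.

*Discretization.* Use Euler steps of size $\Delta$. At the current point $x=|x|\theta$, choose $\tau$ uniformly within the step, draw $y$ from the law proportional to $H(\theta,y)^{-n}dy$, and move by $\Delta|x|P_\theta y$. The estimate $|x|P_\theta y$ is unbiased for the time-averaged field. Its second moment is at most $10|x|^2$ by Lemma 4. The mean squared errors therefore satisfy
$$E_{j+1}\le(1+c\Delta)E_j+c\Delta^2,$$
so the final one is at most $c\Delta(\kappa/\delta^2)^c$. Inverse-polynomial choices of $\delta$ and $\Delta$, followed by Markov's inequality and normalization, give the required accuracy.

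*Sampling.* Let $(\zeta,\lambda,w)$ be uniform in the convex body
$$\{(\zeta,\lambda,w)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^n:\ |\zeta|\le\lambda,\ H(\lambda\theta,w)\le1\}.$$
Then $y=w/\lambda$ has density proportional to $\int_0^{H(\theta,y)^{-1/2}}\lambda^{2n-1}d\lambda$, which is the required law. Membership in this body costs one gauge evaluation. The body has diameter $O(R+\sqrt t)$ and contains a ball of radius $c\min\{1,\sqrt t\}$ centered at $(0,\frac12\min\{1,\sqrt t\},0)$.

Such a body can be sampled in polynomial time with inverse-polynomial total variation error (Dyer et al., 1991). Coupling these samples with exact ones and taking a union bound over the steps completes the proof. □

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

(i) Normalize $U(0)=0$ and define
$$N(x)=k(x)\,x,\qquad k(x)^n=n\int_0^1e^{-U(sx)}s^{n-1}ds.$$
Since $|U|\le n$ on $\mathcal C$, we have $e^{-1}\le k\le e$. Along each ray,
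$$|N(\rho\theta)|^n=n\int_0^\rho e^{-U(s\theta)}s^{n-1}ds.$$
Thus $N$ sends $p$ to the uniform measure on
$$\mathcal C'=\Big\{x:\ n\int_0^\infty f(sx)s^{n-1}ds\ge1\Big\},\qquad f=e^{-U}\mathbf 1_{\mathcal C}.$$
This set is convex for every integrable log-concave $f$ with $f(0)=1$ (Ball, 1988; Brazitikos et al., 2014, Sec. 2.5). Here it lies between $(r/e)\mathcal B$ and $eR\mathcal B$.

Almost everywhere,
$$DN=k\,\big(I+x(\nabla\log k)^\top\big),\qquad \nabla\log k=-\frac1n\,\mathbb E[s\nabla U(sx)],$$
where $s\in[0,1]$ has density proportional to $e^{-U(sx)}s^{n-1}$. The ratio of this density to $s^{2n-1}$ is nonincreasing, so $\mathbb Es\le\frac{2n}{2n+1}$. Hence
$$\|x(\nabla\log k)^\top\|\le\lambda':=\frac{2n\lambda}{2n+1}<1.$$

It follows that $\|DN\|\le2e$ and that the symmetric part of $DN$ is at least $e^{-1}(1-\lambda')I$. Since $\mathcal C$ is convex, $\mathrm L_N\le2e$ and $\mathrm L_{N^{-1}}\le e/(1-\lambda')$. Compose $N^{-1}$ with the map that Theorem 4.1 provides for $\mathcal C'$.

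(ii) Under $p$, the density of $|x|$ at $1$ is
$$\rho_1=\frac{e^{-\lambda n}}{\int_0^1s^{n-1}e^{-\lambda ns}ds}\le n\,e^{-n(\lambda-1-\log\lambda)},$$
as one sees by restricting the integral to $[0,1/\lambda]$. An $L$-Lipschitz homeomorphism of $\mathcal B$ preserves $\mathbb S$, so it maps $\{|z|\ge1-\delta\}$ into $\{|x|\ge1-L\delta\}$. Comparing masses as $\delta\to0$ gives $n\le L\rho_1$. □

### D.2 Proof of Proposition 6.2

Use geodesic polar coordinates $(\rho,\theta)$ about the center of the caps. The map
$$A(\rho,\theta)=g(\rho)\,\theta,\qquad g(\rho)^n=n\int_0^\rho\sin^{n-1}s\,ds,$$
sends spherical volume to Lebesgue measure. For $\rho\le\pi/2$,
$$1\le\Big(\frac{g(\rho)}{\sin\rho}\Big)^n\le\frac{\pi n}2.$$
The ratio $g/\sin\rho$ is increasing, because its $n$-th power is the average of $1/\cos s$ over $[0,\rho]$ against $d(\sin^ns)$. The singular values of $DA$ are $g/\sin\rho\in[1,2]$ and $g'=(\sin\rho/g)^{n-1}\in[2/(\pi n),1]$.

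We claim that $A(\mathcal C)$ is convex. The gnomonic projection $(\rho,\theta)\mapsto\theta\tan\rho$ sends $\mathcal C$ to a convex body, whose gauge we call $\gamma_0$. The gauge of $A(\mathcal C)$ is
$$|x|\,f\big(\gamma_0(x)/|x|\big),\qquad\text{where } f(\cot\rho)=1/g(\rho).$$
Differentiation gives $f'(\cot\rho)=(\sin\rho/g)^{n+1}$, so $f$ is increasing and convex. Also $f(s)-sf'(s)\ge0$, since $g^n\ge\cos\rho\,\sin^n\rho$.

The function $(a,b)\mapsto af(b/a)$ is therefore convex and nondecreasing in each variable. Its composition with $(|x|,\gamma_0(x))$ is convex, which proves the claim.

Convexity of $\mathcal C$ and $A(\mathcal C)$ turns the derivative bounds into $\mathrm L_A\le2$ and $\mathrm L_{A^{-1}}\le\pi n/2$. The body $A(\mathcal C)$ lies between $(2r/\pi)\mathcal B$ and $R\mathcal B$. Apply Theorem 4.1 to it and compose with $A^{-1}$. □

### D.3 Proof of Proposition 6.3

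Both balls contain $\mathcal B$ and lie in $3\mathcal B$, which gives the first assertion. Let $\Psi$ be volume-preserving and $L$-Lipschitz.

The preimages of $\{x_1\ge\delta\}$ and $\{x_1\le-\delta\}$ are at distance at least $2\delta/L$, and each has measure $\frac12-o(1)$ as $\delta\to0$. In a convex body of diameter $D$, the complement of two sets at distance $d$ has volume at least $2d/D$ times the smaller of their volumes (Dyer & Frieze, 1991). The slab $\{|x_1|<\delta\}$ therefore has probability at least $(1-o(1))\delta/L$.

Write $\omega_n$ for the volume of $\mathcal B$. The section of the union at $x_1=0$ is a ball of radius $\sqrt3$, and the union has volume at least $2^n\omega_n$. So the slab has probability at most
$$(2\delta+o(\delta))\,\frac{3^{(n-1)/2}\,\omega_{n-1}}{2^n\omega_n}.$$
Letting $\delta\to0$ gives $L\ge(\omega_n/\omega_{n-1})(4/3)^{(n-1)/2}$. The result follows from $\omega_n/\omega_{n-1}\ge n^{-1/2}$. □
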